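# Complete Polynomial-Size Neural Supermartingale Certificates for Linearly Stable Diffusions with Non-Degenerate Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a neural reach-avoid-stay certificate exists for a stochastic differential equation, and we bound its size. Our systems are time-homogeneous, with $C^1$ coefficients that vanish at an equilibrium inside the target. We first correct the proof rule of Neustroev, Giacobbe, and Lukina. Under the corrected rule, a finite tanh network certifies probability $\varepsilon$ if and only if the linearization has a negative top Lyapunov exponent and every initial state converges safely to the equilibrium with probability above $\varepsilon$.

If the coefficients have a Lipschitz derivative and the problem data can be evaluated efficiently, a randomized algorithm constructs the network. For non-degenerate multiplicative noise, time and size are polynomial in all parameters, including the dimension and the settling time. For arbitrary noise, they are polynomial once the Lipschitz constant and the settling time are fixed. In that case a bound polynomial in the settling time is impossible unless #P has polynomial-size circuits.

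## Introduction

A controller for a physical system is often required to bring the state to a target, keep it there, and avoid dangerous states on the way. Under noise, such a guarantee is probabilistic. A supermartingale certificate reduces it to inequalities on one function and its first two derivatives (Prajna, Jadbabaie, and Pappas 2007).

Neustroev, Giacobbe, and Lukina (2025), henceforth NGL, represent this function by a neural network. Their main theorem states that a certificate implies lower bounds on the reach-avoid and stay probabilities. It does not say whether a correct system has a certificate, or how large the network must be.

Recent converse theorems address existence. Xue (2026) obtains polynomial certificates for reach-avoidance under uniform ellipticity. Bahari Kordabad et al. (2026) obtain Borel certificates for almost-sure temporal properties. Neither result gives a small network, and generic approximation of a smooth function takes size exponential in the dimension. Continuous time adds a specific difficulty: the network must satisfy a second-order differential inequality at every state. This includes states arbitrarily close to the equilibrium, where the inequality has no slack.

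We resolve both questions for time-homogeneous systems with a linearly stable equilibrium. In summary, our contribution is threefold.

1. **An exact proof rule.** The stay bound of NGL is false as stated. We give a rule that yields every conditional stay probability below one. A certificate exists exactly when the equilibrium is linearly stable and the probability of safe convergence exceeds the threshold (Theorem 1). The noise may be degenerate.
2. **Polynomial size.** For efficiently computable data with a Lipschitz derivative, we construct a certificate without training (Theorem 2). The cost is polynomial in all parameters under non-degenerate multiplicative noise. Under arbitrary noise it is polynomial for fixed Lipschitz constant and settling time.
3. **A lower bound.** Non-degeneracy cannot be dropped from the fully polynomial bound unless #P has polynomial-size circuits (Theorem 3).

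## Problem Statement

Fix a policy, and write the closed-loop system in $\mathbb R^l$ as

$$dX_t=f(X_t)\,dt+g(X_t)\,dW_t,\tag{1}$$

where $W$ is a $k$-dimensional Wiener process. We are given a compact state set $\mathbb X$, a closed unsafe set $\mathbb X_\oslash$, a target $\mathbb X_\star$, and an initial set $\mathbb X_0$. Reaching the boundary of $\mathbb X$ counts as failure, so the failure set is
$$U=\mathbb X_\oslash\cup(\mathbb R^l\setminus\operatorname{int}\mathbb X).$$

**Definition 1.** The *reach-avoid-stay (RAS) event* and the *probability of safe convergence* are

$$E_{\rm RAS}=\{X_t\notin U\text{ for all }t,\ X_t\in\mathbb X_\star\text{ for all large }t\},$$
$$q(x)=\mathbb P_x[X_t\notin U\text{ for all }t,\ X_t\to0].$$

Given $\varepsilon\in[0,1)$, the goal is to certify that $\mathbb P_x[E_{\rm RAS}]>\varepsilon$ for all $x\in\mathbb X_0$.

### Model Assumptions & Further Notation

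Write $F=(f,g)$. We use the Euclidean norm for vectors, the Frobenius norm for values of $g$ and $F$, and operator norms for derivatives. Like NGL, we assume that $F$ is $C^1$, that $F(0)=0$, and that $|DF|\le L$. We take $L\ge1$ to be an integer. Unlike NGL, we do not allow time-dependent data.

The sets $\mathbb X_0\ne\emptyset$ and $\mathbb X_\star$ are compact and disjoint from $U$, and $0\in\operatorname{int}\mathbb X_\star$. Hence $\mathbb P_x[E_{\rm RAS}]\ge q(x)$.

Only the values of $F$ on $\mathbb X$ affect these probabilities. After rescaling and applying a cutoff, we therefore assume that $\mathbb X$ lies in the unit ball and that $F(x)=DF(0)x$ for $|x|\ge2$. All constants refer to this normalized system. Let $\omega$ be the modulus of continuity of $DF$.

Let $Z_t^x$ solve the linearized equation, whose coefficients are $z\mapsto DF(0)z$. The equilibrium is *linearly stable* if, for some integer $T\ge1$,

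$$\mathbb E\log|Z_T^x|\le-1\qquad\text{whenever }|x|=1.\tag{2}$$

This is equivalent to a negative top Lyapunov exponent. One direction is immediate, and the other follows by iterating (12) below.

For $\kappa\in(0,1]$, the noise is *$\kappa$-non-degenerate* if

$$g(x)g(x)^\top\succeq\kappa^2|x|^2I\qquad\text{for all }x.\tag{3}$$

Independent white noise on every entry of a system matrix is an example.

### A Primer on Stochastic Calculus

The generator of (1) is
$$\mathsf Gu=f\cdot\nabla u+\tfrac12\operatorname{tr}(gg^\top D^2u).$$

By Itô's formula, $\log|X_t|$ has drift at most $3L^2/2$ in absolute value and volatility at most $L$. A path started at $x\ne0$ therefore never hits $0$, and

$$\mathbb E_x|X_t|^a\le|x|^a\exp\bigl(2\max(|a|,a^2)L^2t\bigr),\qquad a\in\mathbb R.\tag{4}$$

A continuous nonnegative local supermartingale $Y$ with constant $Y_0$ is a supermartingale. It converges almost surely and satisfies Ville's inequality, $\mathbb P[\sup_tY_t\ge b]\le Y_0/b$.

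### Comparison to the Original Proof Rule

NGL use levels $\alpha_S<\beta_S<\alpha_{RA}<\beta_{RA}$. They require $V\le\alpha_{RA}$ initially, $V\ge\beta_{RA}$ on unsafe states, $\{V\le\beta_S\}\subseteq\mathbb X_\star$, and strict decrease where $\alpha_S\le V\le\beta_{RA}$. Their Theorem 1 claims stay probability $1-\alpha_S/\beta_S$. Its proof applies Ville's inequality after the process enters $\{V\le\alpha_S\}$, where no decrease is required. The claim fails.

**Example 1.** On $\mathbb X=[-1,1]$, let
$$f(x)=x-100x^3,\qquad g(x)=x(1-x^2),\qquad V(x)=x^2.$$
Take $\mathbb X_\star=[-\frac12,\frac12]$, $\mathbb X_\oslash=\{0.95\le|x|\le1\}$, and $\mathbb X_0=\{0.54\}$. For $x^2\ge0.02$ we have $\mathsf GV\le3x^2-200x^4\le-0.02$. The conditions thus hold with levels $0.02,\ 0.2,\ 0.3,\ 0.9$, and the claimed stay probability is $0.9$.

However, $2f/g^2=2/x+O(x)$, so the scale function tends to $-\infty$ at $0+$. From every point of $(0,0.6)$, the process hits $0.6$ almost surely. By the Markov property it leaves the target at arbitrarily large times. The stay probability is zero.

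Requiring $\mathsf GV\le0$ near the equilibrium restores soundness. For smooth time-independent certificates, however, it excludes NGL's own example of stabilization by noise.

**Example 2.** Let $dX_t=aX_t\,dt+\sigma X_t\,dW_t$ with $0<2a<\sigma^2$. Then $X_t\to0$, and for $|x|\le1$ the probability of hitting $\pm1$ is $|x|^{1-2a/\sigma^2}$.

Suppose that $V\ge0$ is $C^2$, that $V(\pm1)\ge1$, that $V<1$ somewhere in $(-1,1)$, and that $\mathsf GV\le0$ on $\{V\le1\}$. Optional stopping at level $1$ gives $V(0)<1$ and, near zero,
$$V(x)-V(0)\ge(1-V(0))\,|x|^{1-2a/\sigma^2}.$$
This contradicts differentiability at zero.

## Reach-Avoid-Stay Certificates

A *network* is an acyclic network of affine and tanh units with rational weights. Example 2 suggests multiplying its output by a fractional power of $|x|$.

**Definition 2.** A *neural RAS certificate* for $\varepsilon$ consists of a rational $p\in(0,1]$ and a network $N$ such that

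$$V(x)=|x|^p\,N\bigl(|x|^p,\ x/|x|\bigr),\qquad V(0)=0,\tag{5}$$

satisfies:

1. *positivity:* $N>0$ on $[0,1]\times\mathbb S^{l-1}$;
2. *initial condition:* $V<1-\varepsilon$ on $\mathbb X_0$;
3. *safety condition:* $V>1$ on $U\cap\mathbb X$;
4. *decrease condition:* for some $\lambda>0$, $\mathsf GV\le-\lambda V$ at all $x\in\mathbb X\setminus\{0\}$ with $V(x)\le1$.

Its *size* is the number of bits needed to write down $p$ and $N$, including the weights.

**Theorem 1 (soundness and completeness).** *Under the model assumptions, a neural RAS certificate for $\varepsilon$ exists if and only if the equilibrium is linearly stable and $q>\varepsilon$ on $\mathbb X_0$.*

*Every certificate satisfies $q\ge1-V$ on $\mathbb X$. Moreover, if a certificate exists, then for each $\delta\in[0,1)$ there is a stopping time $\tau$ such that, for all $x\in\mathbb X_0$,*
$$\mathbb P_x[E_{\rm RA}]>\varepsilon,\qquad\mathbb P_x[X_t\in\mathbb X_\star\text{ for all }t\ge\tau\mid E_{\rm RA}]\ge\delta,$$
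*where $E_{\rm RA}=\{\tau<\infty,\ X_\tau\in\mathbb X_\star,\ X_t\notin U\text{ for all }t\le\tau\}$.*

For a size bound, we quantify how well the specification holds. The system has *margin* $\eta\in(0,\frac12]$ and *settling time* $T$ if (2) holds and, for all $x\in\mathbb X_0$,

$$\mathbb P_x\bigl[\operatorname{dist}(X_t,U)\ge\eta\text{ and }|X_t|\le e^{1-t/T}\text{ for all }t\bigr]\ge\varepsilon+\eta.\tag{6}$$

**Remark 1.** Every system that has a certificate has some margin and settling time. We check this in the appendix.

The data have *cost* $S$ if a program of length at most $S$ evaluates $F$ and $\operatorname{dist}(\cdot,U)$ at $n$-bit rational points, to accuracy $2^{-n}$, in time $Sn^{e_0}$. Here $e_0$ is a fixed exponent. This covers polynomial and trigonometric dynamics, tanh policies, and box-shaped state and unsafe sets. Throughout, $C$ denotes constants that depend at most on $e_0$.

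**Theorem 2 (polynomial size).** *Suppose also that $DF$ is $K$-Lipschitz with $K\ge1$, that the data have cost $S$, and that the system has margin $\eta$ and settling time $T$. Given the program and the parameters, a randomized algorithm outputs a neural RAS certificate for $\varepsilon$ with probability at least $0.99$. Its running time, and hence the size of the certificate, is at most*

$$\Bigl(\frac{l\,k\,S\,K\,L\,T}{\eta\,\kappa}\Bigr)^{C}\qquad\text{for $\kappa$-non-degenerate noise,}$$

$$(l\,k\,S)^C\,(K/\eta)^{CL^6T^3}\qquad\text{for arbitrary noise.}$$

**Theorem 3 (non-degeneracy is needed).** *There is a family of systems satisfying the hypotheses of Theorem 2, with $l=2$, $g=0$, and fixed $L,K,\varepsilon,\eta$, that has the following property. If its members have certificates of size polynomial in $S$ and $T$, then every function in #P has polynomial-size Boolean circuits.*

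Full proofs are in the technical appendix. We outline the first two here.

*Proof sketch for Theorems 1 and 2.* Soundness follows from Ville's inequality. For the converse, the linearization gives a homogeneous certificate $w$ near the origin. A finite-horizon expectation $v$ measures the chance of safely reaching the region where $w$ is small. A smoothed minimum of $w$ and a shift of $1-v$ satisfies all conditions with slack.

In the coordinates of (5), this function has controlled third derivatives, and simulation estimates its values. The following lemma turns these two facts into a network.

**Lemma 1 (compilation).** *Let $u$ be $C^3$ on $[-2,2]^n$, with $|D^ju|\le R$ for $j\le3$ and $R\ge2$. Suppose that, for every $\alpha\in(0,1)$, a randomized program of length at most $R$ estimates $u$ within $\alpha$ at $b$-bit points, with probability at least $3/4$, in time $(Rb/\alpha)^C$. Then a randomized algorithm running in time $(nR/\alpha)^C$ outputs, with probability at least $0.99$, a network $N$ with*
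$$\|N-u\|_{C^2([-1,1]^n)}\le\alpha.$$

Safe convergence is often the only way to satisfy the specification. Call the target *trap-free* if, from each of its points, the process has positive probability of leaving it or of converging to $0$.

**Corollary 1.** *If the equilibrium is linearly stable and the target is trap-free, a certificate for $\varepsilon$ exists if and only if $\mathbb P_x[E_{\rm RAS}]>\varepsilon$ for all $x\in\mathbb X_0$. Under (3), every target is trap-free.*

## Neural Certificate Construction & Verification

### Construction

The algorithm writes a Monte Carlo program for the smooth certificate, fixes the program's random bits, and compiles it into a network. It never reads $\mathbb X_0$, so one network serves all states that satisfy (6).

The network does not differentiate simulated paths, whose derivatives can grow exponentially in time even under (3). It computes a few local quadratic approximations from estimated values and blends them. This is what permits polynomial dependence on $T$.

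### Verification

In the coordinates $(\rho,\theta)=(|x|^p,x/|x|)$, the function $\mathsf GV/|x|^p$ extends continuously to $\rho=0$, because $F(r\theta)/r\to DF(0)\theta$. The decrease condition says that this extension is negative wherever $V\le1$ on the closure of the lifted state set.

All four conditions are therefore strict inequalities on compact sets. Cell splitting with convergent interval enclosures of the functions and sets verifies them in finitely many steps, without excluding a neighborhood of the equilibrium. The number of cells may still be exponential.

## Related Work

**Continuous-Time Supermartingale Certificates.** Our soundness argument is classical (Prajna, Jadbabaie, and Pappas 2007; Khasminskii 2011). Meng and Liu (2022) give sufficient conditions for probabilistic RAS specifications. Kong et al. (2026) develop training methods for the reach-avoid part of NGL's rule.

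**Converse Theorems.** Xue (2026) proves completeness of polynomial reach-avoid certificates by a density argument, assuming uniform ellipticity and smooth boundaries. Uniform ellipticity rules out staying in a bounded target. Bahari Kordabad et al. (2026) treat much more general specifications, with probability one. Their conditions involve Borel functions and the transition kernel of a sampled process. Abate et al. (2026) give complete rules in discrete time.

**Stochastic Lyapunov Functions.** The use of small moments and homogeneous Lyapunov functions goes back to Khasminskii (2011, Chapters 6–7). Lemma 3 is a quantitative version of that construction. Camilli and Grüne (2003) characterize attraction probabilities by a stochastic Zubov equation, and Su, De Sterck, and Liu (2025) verify neural solutions of it.

**Networks in High Dimension.** Grüne (2021) approximates deterministic Lyapunov functions with polynomial-size networks under a compositional assumption. For Kolmogorov equations, there are polynomial bounds for errors in the mean (Jentzen, Salimova, and Welti 2018), for uniform errors in the heat equation (Gonon et al. 2019), and for mean-square residuals (De Ryck and Mishra 2021). These do not give a generator inequality at every state.

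Lemma 1 combines local Taylor approximation (Yarotsky 2017), shifted grids (Kolmogorov 1957), fixed random bits (Adleman 1978), and circuit emulation (see Poggio 2025). Theorem 3 uses Friedman's (1984) encoding of counting as integration.

## Conclusion & Future Work

For time-homogeneous systems, we have characterized when certificates of the form (5) exist. For efficiently computable data with a Lipschitz derivative, we have also bounded their size. The results are theoretical, and the exponents are not optimized. They do not cover time-dependent data, equilibria with zero Lyapunov exponent, or paths that stay in the target by approaching another attractor. Whether gradient descent finds certificates of comparable size remains open.

## Technical Appendix

### Derivatives of the Semigroup

For a function on $\mathbb R^l\setminus\{0\}$ and $\nu\in[0,1]$, set
$$\|u\|_{j,\nu}=\max_{i\le j}\ \sup_{x\ne0}|x|^{i-\nu}|D^iu(x)|,\qquad\|u\|_j=\|u\|_{j,0}.$$
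If $F(x)$ and $\tilde F(x)$ have norm at most $2L|x|$ and differ by at most $\alpha|x|$, their generators satisfy

$$|(\mathsf G-\tilde{\mathsf G})u(x)|\le3L\alpha\|u\|_{2,\nu}|x|^\nu.\tag{7}$$

**Proposition 1 (Kunita 1990, Sections 4.5–4.7).** *An SDE with globally Lipschitz coefficients generates a flow of homeomorphisms. On an invariant open set where the coefficients are $C^4$, the flow is $C^3$, and its derivatives solve the formally differentiated equations.*

**Lemma 2.** *Let $\tilde F$ be $2L$-Lipschitz, zero at $0$, and $C^4$ elsewhere. Assume that $|D^j\tilde F(x)|\le(B/|x|)^{j-1}$ for $j=2,3$, where $B\ge1$. Let $c\ge0$ and $u$ be $C^3$, with $\|c\|_3$ and $\|u\|_{3,\nu}$ finite. Put*
$$\tilde Q_tu(x)=\mathbb E_x\bigl[e^{-\int_0^tc(\tilde X_r)dr}u(\tilde X_t)\bigr].$$
*Then $\partial_t\tilde Q_tu=\tilde Q_t(\tilde{\mathsf G}-c)u=(\tilde{\mathsf G}-c)\tilde Q_tu$, and*

$$\|\tilde Q_tu\|_{2,\nu}\le\Lambda_tB\|u\|_{3,\nu},\qquad\|\tilde Q_tu\|_{3,\nu}\le\Lambda_tB^4\|u\|_{3,\nu},\tag{8}$$

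*with $\Lambda_t=(2+\|c\|_3)^Ce^{CL^2t}$. If $\tilde g$ is $\kappa/2$-non-degenerate, we may instead take*
$$\Lambda_t=\bigl((2+\|c\|_3)L/\kappa\bigr)^Ce^{C\nu L^2t}.$$

*Proof.* We drop the tildes. The flow fixes $0$, so it preserves $\mathbb R^l\setminus\{0\}$. Let $J^j_t$ be its $j$-th derivative in fixed unit directions. The equation for $J^j$ has coefficients $DF(X)J^j+R^j$. Here $R^1=0$, $R^2=D^2F[J^1,J^1]$, and $R^3$ is $D^3F[J^1,J^1,J^1]$ plus three terms $D^2F[J^1,J^2]$.

For $n\ge2$, Itô's formula and Young's inequality give
$$\tfrac d{dt}\mathbb E|J^j_t|^n\le C_n\bigl(L^2\,\mathbb E|J^j_t|^n+\mathbb E|R^j_t|^n\bigr).$$
The constants do not depend on the dimension, because $g$ carries the Frobenius norm. Induction on $j$, using (4) and the inequalities of Gronwall and Hölder, gives
$$\|J^j_t\|_{L^n}\le C_n(B/|x|)^{j-1}e^{C_nL^2t}.$$

These locally uniform moment bounds justify differentiation under the expectation. The chain rule, Hölder's inequality, and (4) then give, for $j=1,2,3$,

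$$\|Q_tu\|_{j,\nu}\le(2+\|c\|_3)^CB^{j-1}e^{CL^2t}\|u\|_{j,\nu},\qquad\|Q_tu\|_{0,\nu}\le e^{C\nu L^2t}\|u\|_{0,\nu}.\tag{9}$$

This proves (8) for arbitrary noise. Itô's formula gives $\partial_tQ_tu=Q_t(\mathsf G-c)u$. Applying this identity at time zero to $Q_tu$ gives the other form. The bound on third derivatives makes the first two derivatives jointly continuous in $(t,x)$.

Now assume non-degeneracy, and let $g^+=g^\top(gg^\top)^{-1}$. Differentiating this formula gives
$$|D^ig^+(x)|\le(2L/\kappa)^CB^{\max(i-1,0)}|x|^{-1-i},\qquad i\le2.$$
Let $P_t$ be the semigroup with $c=0$. Itô's formula gives
$$u(X_t)=P_tu(x)+\int_0^tDP_{t-r}u(X_r)\,g(X_r)\,dW_r.$$
Multiply by $I_t=\int_0^t\langle g^+(X_r)J_r^1,dW_r\rangle$ and use the Itô isometry. This yields the Bismut–Elworthy–Li formula (Elworthy and Li 1994),
$$DP_tu(x)J^1_0=t^{-1}\,\mathbb E[u(X_t)I_t].$$

Let $t\le h:=L^{-2}$. For $i\le2$, the isometry bounds the $L^2$ norm of the $i$-th derivative of $I_t$ in $x$ by $(2L/\kappa)^CB^i\sqrt t\,|x|^{-1-i}$. Differentiating the formula $j\le2$ times therefore gives

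$$\|P_tu\|_{j+1,\nu}\le(2L/\kappa)^CB^jt^{-1/2}\|u\|_{j,\nu}.\tag{10}$$

Insert (9) and (10) into Duhamel's formula, $Q_hu=P_hu-\int_0^hP_t(cQ_{h-t}u)\,dt$. We obtain

$$\|Q_hu\|_{j+1,\nu}\le\bigl((2+\|c\|_3)L/\kappa\bigr)^CB_j\|u\|_{j,\nu},\qquad(B_0,B_1,B_2)=(1,B,B^3).\tag{11}$$

For $t\ge3h$, apply (11) on the last two or three intervals of length $h$, and the order-zero bound in (9) on the rest. For $t<3h$, use (9). ∎

### Proof of Theorem 1

**Soundness.** Let $V$ be a certificate. The bound $q\ge1-V$ is trivial at $0$ and where $V\ge1$. For any other $x\in\mathbb X$, let $\sigma$ be the first time that $V(X_t)\ge1$. By the safety condition, the path avoids $U$ before $\sigma$.

The process $e^{\lambda(t\wedge\sigma)}V(X_{t\wedge\sigma})$ is a nonnegative supermartingale, so $\mathbb P_x[\sigma<\infty]\le V(x)$. On $\{\sigma=\infty\}$, its convergence gives $V(X_t)\to0$, and positivity gives $X_t\to0$. Thus $q\ge1-V$.

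Let $\beta=\min(1,\inf_{\mathbb X\setminus\mathbb X_\star}V)>0$. Let $\tau$ be the hitting time of $\{x\in\mathbb X:V(x)\le(1-\delta)\beta/2\}$. This set is a neighborhood of $0$ inside the target, so $\mathbb P_x[E_{\rm RA}]\ge q(x)$. By the strong Markov property and Ville's inequality, $V$ reaches $\beta$ after $\tau$ with conditional probability at most $1-\delta$. If it does not, the path stays in the target.

For Remark 1, note that $\{x\in\mathbb X:V\le1\}$ has positive distance from $U$. With probability at least $1-V(x)-1/R$, the path stays in this set and $e^{\lambda t}V(X_t)\le R$ for all $t$. Since $|X_t|\le1$ on this event, (6) follows by taking $R$ large, then $\eta$ small and $T$ large. We show next that (2) also holds for all large $T$.

**Necessity of linear stability.** As $r\downarrow0$, the function $r^{-p}V(rx)$ converges to $V_0(x)=|x|^pN(0,x/|x|)$, locally in $C^2$ away from $0$. Also $F(rx)/r\to DF(0)x$. The linearized generator therefore satisfies $\mathsf G_0V_0\le-\lambda V_0$.

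By positivity, $\mathbb E|Z_t^x|^p=O(e^{-\lambda t})$ uniformly for $|x|=1$. Jensen's inequality gives (2) for all large $T$.

It remains to construct a certificate. We begin near the equilibrium.

**Lemma 3 (local certificate).** *Assume (2), and let $p=1/(48L^4T^2)$. Let $\Lambda^0$ be the bound on $\sup_{t\le T}\|\mathbb E|Z_t^{\,\cdot}|^p\|_{3,p}$ given by Lemma 2 with $B=1$ and $c=0$. Choose $r>0$ with*
$$r\le\tfrac12\operatorname{dist}(0,U),\qquad12LT\Lambda^0\omega(r)\le p.$$
*Put $M=\lceil4r^{-p}\rceil$ and*
$$w(x)=\frac MT\int_0^T\mathbb E|Z_t^x|^p\,dt.$$
*Then $w$ is homogeneous of degree $p$, $\|w\|_{3,p}\le M\Lambda^0$, and $\frac M2|x|^p\le w\le2M|x|^p$. Wherever $0<w<2$, we have $|x|<r$ and $\mathsf Gw\le-(p/T)|x|^p$.*

*Proof.* Let $b=2L^2T$ and $Y_t=\log(|Z_t^x|/|x|)$, so that $p=1/(12b^2)$. By (4), $\mathbb Ee^{|Y_T|/b}\le2e<6$. Since $pb\le1$, the exponential series gives $e^{py}\le1+py+(pb)^2e^{|y|/b}$. Hence

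$$\mathbb E|Z_T^x|^p\le(1-p+6p^2b^2)|x|^p=(1-p/2)|x|^p.\tag{12}$$

For $t\le T$, (4) also gives $\mathbb Ee^{\pm pY_t}\le2$, so $\frac12\le\mathbb Ee^{pY_t}\le2$. This proves the two-sided bound on $w$, and shows that $w<2$ implies $|x|<r$.

By Lemma 2 and (12),
$$\mathsf G_0w=\frac MT\bigl(\mathbb E|Z_T^x|^p-|x|^p\bigr)\le-\frac{Mp}{2T}|x|^p.$$
For $|x|\le r$, we have $|F(x)-DF(0)x|\le\omega(r)|x|$. By (7), $|(\mathsf G-\mathsf G_0)w|\le\frac{Mp}{4T}|x|^p$. Since $M\ge4$, the claim follows. ∎

For $0<d\le r$ and an integer $H\ge1$, define
$$q_{d,H}(x)=\mathbb E_x\Bigl[\mathbf 1\{\operatorname{dist}(X_t,U)>d\text{ for all }t\le H\}\,\bigl(1-w(X_H)\bigr)^+\Bigr].$$

**Lemma 4 (smooth certificate).** *Let $0<\gamma\le1/10$ and $\mu=\min(p/T,\gamma^2/H)$. There is a function $V^*\in C^3(\mathbb R^l\setminus\{0\})$ such that:*

*(a) $V^*=w$ where $w\le7\gamma$, and $V^*\ge6\gamma|x|^p$ for $|x|\le1$;*

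*(b) $V^*\le1-q_{d,H}+10\gamma$;*

*(c) $V^*\ge1+3\gamma$ on $U\cap\mathbb X$;*

*(d) $\mathsf GV^*\le-\mu|x|^p$ wherever $|x|\le1$ and $V^*\le1+\gamma$.*

*Proof.* Let $\xi\in\mathbb R^l$ have independent coordinates, each the mean of seven independent uniform variables on $[-1/l,1/l]$. Then $|\xi|\le1$ and $\mathbb E\xi=0$. Its density is $C^5$, and the derivatives of order at most four have $L^1$ norm at most $(2l)^C$.

*Step 1: killing near the failure set.* Let $\psi$ equal $1$ where $\operatorname{dist}(\cdot,U)\le5d/8$, equal $0$ where this distance is at least $7d/8$, and be affine in the distance between. Put
$$t_1=\frac{\gamma d^2}{64L^2},\qquad c(x)=\frac1{\gamma t_1}\,\mathbb E\,\psi(x+d\xi/8).$$
Then $c=1/(\gamma t_1)$ within distance $d/2$ of $U$, and $c=0$ at distance at least $d$. As $c$ is constant outside the unit ball, $\|c\|_3\le(lL/(\gamma d))^C$.

Let $Q_t$ be the semigroup of (1) with killing rate $c$. Start at $x\in U\cap\mathbb X$ and stop when the path has moved a distance $d/2$. Until then $|F|\le2L$, so the displacement at time $t_1$ has second moment at most $16L^2t_1$. By Chebyshev's inequality,

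$$Q_H1\le64L^2t_1/d^2+e^{-1/\gamma}\le2\gamma\qquad\text{on }U\cap\mathbb X.\tag{13}$$

*Step 2: the terminal function.* Fix a convex $C^3$ piecewise polynomial $m_1$ with rational coefficients, equal to $0$ for $z\le-1$ and to $z$ for $z\ge1$. Let $m(z)=\gamma m_1(z/\gamma)$. Then $0\le m'\le1$ and $z^+\le m(z)\le z^++\gamma$.

Put $\varphi=m(1-w)$. It takes values in $[0,1]$, and $\|\varphi\|_3\le(M\Lambda^0/\gamma)^C$. On its support $w<2$, so $|x|<r$ and $c=0$ there. Lemma 3 gives

$$(\mathsf G-c)\varphi=\mathsf G\varphi=-m'\,\mathsf Gw+\tfrac12m''|g^\top\nabla w|^2\ge0.\tag{14}$$

*Step 3: smoothing the coefficients.* For $0<s\le1/2$, let
$$\tilde F(x)=\mathbb E\,F(x+s|x|\xi).$$
This map is $2L$-Lipschitz and vanishes at $0$. Since $\mathbb E\xi=0$ and $DF$ is constant outside the ball of radius $2$,
$$|\tilde F(x)-F(x)|\le s\,\omega(4s)|x|.$$

Write $\tilde F(x)$ as the integral of $F(y)$ against the density of $x+s|x|\xi$. For $j\le4$, the $j$-th derivative of this density in $x$ has $L^1$ norm at most $(2l)^C(s|x|)^{-j}$. For $j\ge1$ it has integral zero, so we may replace $F(y)$ by $F(y)-F(x)$, which is at most $Ls|x|$ on the support. Thus Lemma 2 applies with $B=(2l)^CL/s$. Under (3), $\tilde g$ is $\kappa/2$-non-degenerate once $s\,\omega(4s)\le\kappa/2$.

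The first bound in (8) is linear in $B$, so the factors $s$ and $1/s$ cancel in (7):

$$\Delta:=\sup_{t\le H}\|(\mathsf G-\tilde{\mathsf G})\tilde Q_t\varphi\|_0\le(2l)^CL^2\Lambda_H\|\varphi\|_3\,\omega(4s).\tag{15}$$

Here $\Lambda_H$ does not depend on $s$. Choose $s$ so that $\Delta\le\gamma^2/H$. Applying Itô's formula to $e^{-\int_0^tc(X_r)dr}\,\tilde Q_{H-t}\varphi(X_t)$ along the original process gives
$$|\tilde Q_H\varphi-Q_H\varphi|\le H\Delta\le\gamma.$$

*Step 4: averaging in time.* Define
$$v=(1-\gamma)\tilde Q_H\varphi+\frac\gamma H\int_0^H\tilde Q_t\varphi\,dt.$$
Then $0\le v\le1$, $|v-\tilde Q_H\varphi|\le\gamma$, and $|v-Q_H\varphi|\le2\gamma$. Since $Q_H\varphi\ge q_{d,H}$, we have $v\ge q_{d,H}-2\gamma$. By (13), $v\le4\gamma$ on $U\cap\mathbb X$.

By (14) and (15), $(\tilde{\mathsf G}-c)\tilde Q_H\varphi=\tilde Q_H(\tilde{\mathsf G}-c)\varphi\ge-\Delta$. Therefore

$$\mathsf Gv\ge(\tilde{\mathsf G}-c)v-\Delta\ge\frac\gamma H(\tilde Q_H\varphi-\varphi)-2\Delta\ge\frac\gamma H(v-\varphi-3\gamma).\tag{16}$$

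*Step 5: gluing.* Put
$$A=1+8\gamma-v,\qquad V^*=w-m(w-A).$$
Then $\min(w,A)-\gamma\le V^*\le\min(w,A)$. Since $A\ge8\gamma$, we have $V^*=w\ge2|x|^p$ where $w\le7\gamma$, and $V^*\ge6\gamma$ elsewhere. This proves (a). The lower bound on $v$ gives (b). On $U\cap\mathbb X$ we have $w\ge2$ and $A\ge1+4\gamma$, which gives (c).

For (d), convexity gives
$$\mathsf GV^*\le(1-m')\,\mathsf Gw-m'\,\mathsf Gv,$$
with $m'$ evaluated at $w-A$. We bound each term when its coefficient is nonzero.

- If $m'<1$, then $w<A+\gamma<2$. Hence $\mathsf Gw\le-\mu|x|^p$.
- If $m'>0$, then $w>A-\gamma$, that is, $v>1-w+7\gamma$. Also $A\le V^*+2\gamma\le1+3\gamma$, so $v\ge5\gamma$. Thus $v\ge(1-w)^++5\gamma\ge\varphi+4\gamma$. By (16), $\mathsf Gv\ge\gamma^2/H\ge\mu|x|^p$.

Together these prove (d). ∎

**Passing to a network.** Fix a $C^3$ piecewise polynomial $\chi$ with rational coefficients, equal to $0$ below $1/4$ and to $1$ above $1/2$. For $\rho>0$, define
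$$N^*(\rho,y)=\chi(|y|^2)\,\rho^{-1}\,V^*\bigl(\rho^{1/p}y/|y|\bigr).$$
By (a), this equals $\chi(|y|^2)w(y/|y|)$ when $\rho\le3\gamma/M$. Extending it by that formula gives a $C^3$ function on $\mathbb R^{1+l}$.

We claim that $(p,N)$ is a certificate whenever

$$q_{d,H}\ge\varepsilon+12\gamma\ \text{ on }\mathbb X_0,\qquad\|N-N^*\|_{C^2([-1,1]^{1+l})}\le\alpha:=\min\Bigl(\gamma,\frac\mu{CL^2}\Bigr).\tag{17}$$

Indeed, on the unit ball $|V-V^*|\le\gamma|x|^p$. The chain rule gives $|D^j(V-V^*)|\le C'\alpha|x|^{p-j}$ for $j\le2$, with an absolute constant $C'$. For $C$ large enough in (17), it follows that $|\mathsf G(V-V^*)|\le\mu|x|^p/2$.

By Lemma 4, $N\ge5\gamma$ on $[0,1]\times\mathbb S^{l-1}$, $V\le1-\varepsilon-\gamma$ on $\mathbb X_0$, and $V\ge1+2\gamma$ on $U\cap\mathbb X$. Where $V\le1$ in $\mathbb X\setminus\{0\}$, we get $\mathsf GV\le-\mu|x|^p/2$. Since $N$ is bounded on $[0,1]\times\mathbb S^{l-1}$, the decrease condition follows.

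**Existence.** Suppose that (2) holds and that $q>\varepsilon$ on $\mathbb X_0$. By (14), $\varphi(X_t)$ is a bounded submartingale. Letting $\gamma\downarrow0$ shows that $(1-w(X_t))^+$ is one too. The function $(1-w)^+$ vanishes within distance $d$ of $U$. If $\sigma_d$ is the hitting time of that set, then
$$q_{d,H}(x)=\mathbb E_x\bigl(1-w(X_{H\wedge\sigma_d})\bigr)^+.$$
Thus $q_{d,H}$ is nondecreasing in $H$. By definition, it is also nondecreasing as $d$ decreases.

Continuity of the flow and Fatou's lemma show that $q_{d,H}$ is lower semicontinuous. A path that converges safely keeps a positive distance from $U$, so $\lim_nq_{r/n,n}\ge q$. The increasing open sets $\{q_{r/n,n}>\varepsilon\}$ therefore cover $\mathbb X_0$, and one of them contains it.

A lower semicontinuous function attains its minimum on a compact set, so the first part of (17) holds for small $\gamma$. Tanh networks are dense in $C^2$ on compact sets (Hornik 1991), and their weights can be rounded to rationals. This gives the second part of (17). ∎

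### Proof of Lemma 1

**A partition of unity with $n+1$ terms.** Let $1/h\ge4$ be an integer, and put $b=h/(2(n+1))$. For $j=0,\dots,n$, let
$$\Gamma_j=h\Bigl(\mathbb Z+\frac j{n+1}\Bigr).$$
Each $\Gamma_j$ defines a cubic grid in $\mathbb R^n$. A real number is at distance less than $b$ from at most one $\Gamma_j$. So for every $y\in\mathbb R^n$ there is a $j$ such that all $n$ coordinates of $y$ are at distance at least $b$ from $\Gamma_j$.

The function
$$\sigma(z)=\tfrac16\bigl(z_+^3-3(z-1)_+^3+3(z-2)_+^3-(z-3)_+^3\bigr)$$
is a monotone $C^2$ step, equal to $0$ for $z\le0$ and to $1$ for $z\ge3$. From $O(1/h)$ rescaled steps, form $\beta_j:[-2,2]\to[0,1]$ that equals $0$ within $b/2$ of $\Gamma_j$ and $1$ at distance at least $b$. Put
$$\phi_j(y)=\prod_i\beta_j(y_i),\qquad\pi_j=\phi_j\prod_{i<j}(1-\phi_i).$$
At every point some $\phi_j$ equals $1$, so $\sum_j\pi_j=1$. Also $|D^i\pi_j|\le(2n)^Ch^{-i}$ for $i\le2$.

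**Local polynomials.** Consider a grid cell that meets $[-1,1]^n$. Estimate $u$ within $h^3$ at the $O(n^2)$ points needed for central differences of step $h$ at its center. By Taylor's theorem, these values give a quadratic polynomial $P$ with

$$|D^i(P-u)|\le(2n)^CRh^{3-i}\quad\text{on the cell},\qquad i\le2.\tag{18}$$

Its coefficients may be rounded to $O(\log(nR/h))$ bits in fixed-point notation.

Over all cells of all grids, at most $(2/h)^{Cn}$ points are queried. Taking the median of $Cn\log(2/h)$ runs makes the failure probability at each point at most $0.01(2/h)^{-Cn}$. By a union bound, one random string works at all these points with probability at least $0.99$.

Draw such a string and fix it. The map from a cell to its polynomial is now deterministic. The standard simulation of programs by circuits gives, in time $(nR/h)^C$, a NAND circuit that computes it.

**An arithmetic circuit.** For each coordinate $y_i$ and each $a\in\Gamma_j\cap[-2,2]$, use a step that rises on $[a-b/4,a+b/4]$. Near the support of $\pi_j$, these steps are locally constant bits that identify the cell containing $y$.

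Feed them to the Boolean circuit, with NAND implemented as $1-z_1z_2$. Use the output bits as the coefficients of a quadratic polynomial, and let $P_j(y)$ be its value at $y$. Set
$$\hat N=\sum_{j=0}^n\pi_jP_j.$$
Then $\hat N-u=\sum_j\pi_j(P_j-u)$. Near any point, either $\pi_j$ vanishes or $P_j$ is a fixed polynomial satisfying (18). Leibniz's rule gives
$$\|\hat N-u\|_{C^2([-1,1]^n)}\le(2n)^CRh.$$
Choose $h$ so that this is at most $\alpha/2$.

The circuit for $\hat N$ uses only affine gates, $z^2$, and $z_+^3$, since products are differences of squares. All Boolean wires stay in $[0,1]$, even off the support of $\pi_j$. So a single number $G\le(nR/\alpha)^C$ bounds the number of gates, their coefficients, and their values.

**Conversion to tanh.** As $\tau\to0$,
$$\frac{\tanh(1+\tau z)-2\tanh1+\tanh(1-\tau z)}{\tau^2\tanh''(1)}\to z^2,\qquad z^3\,\frac{1+\tanh(z/\tau)}2\to z_+^3.$$
Both errors are at most $G^C\tau$ in $C^2([-G-1,G+1])$. The first bound is Taylor's theorem. In the second, the error is $\tau^3E(z/\tau)$ for a fixed function $E$ that is bounded in $C^2$. The products in the second expression can be implemented by the first.

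Each nonlinear gate can therefore be replaced, within any error $\tau'$ in $C^2$, by $O(1)$ tanh units with weights of $O(\log(G/\tau'))$ bits.

By the chain rule, each wire has $C^2$ norm at most $G^{CG}$. The exact gates have Lipschitz second derivatives. While the accumulated error $e$ is at most $1$, the next gate thus increases it to at most $G^{CG}(e+\tau')$. The final error is at most $G^{CG^2}\tau'$. Making this smaller than $\alpha/2$ takes polynomially many bits. ∎

### Proof of Theorem 2

**Parameters.** We have $\omega(t)\le Kt$, and (6) implies $\operatorname{dist}(0,U)\ge\eta$. Taking rational bounds for the constants, choose
$$d=r=\min\Bigl(\frac\eta2,\frac p{12LTK\Lambda^0}\Bigr),\qquad\gamma=\frac\eta{24}.$$
Let $H$ be an integer that exceeds $T+(T/p)\log(4M/\eta)$ by at most $2$.

On the event in (6), $w(X_H)\le2Me^{p(1-H/T)}\le\eta/2$. Hence on $\mathbb X_0$,
$$q_{d,H}\ge(\varepsilon+\eta)(1-\eta/2)\ge\varepsilon+\eta/2=\varepsilon+12\gamma.$$
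This is the first part of (17).

Define
$$\Pi=\frac{lkSKLT}\eta\times\begin{cases}1/\kappa&\text{under (3)},\\ e^{L^2H}&\text{otherwise.}\end{cases}$$
In both cases, Lemma 2 gives $\Lambda^0\le\Pi^C$. Under (3), this uses $pL^2T\le1$ and the fact that the linearization inherits (3).

It follows in turn that $1/r$, $M$, $H$, $\|c\|_3$, $\|\varphi\|_3$, and $\Lambda_H$ are at most $\Pi^C$. Note that $\Lambda_H$ is used with $\nu=0$, so under (3) it has no exponential factor. By (15), we can take $1/s\le\Pi^C$. Then $B$, $\|v\|_3$, and $1/\mu$ are at most $\Pi^C$.

For $\rho\ge3\gamma/M$ and $|y|\ge1/2$ in $[-2,2]^{1+l}$, the map $x=\rho^{1/p}y/|y|$ satisfies $|D^jx|\le C(p\rho)^{-j}|x|$ for $j\le3$. For smaller $\rho$, the function $N^*$ does not depend on $\rho$. By the chain rule,

$$|D^jN^*|\le\Pi^C\quad\text{on }[-2,2]^{1+l},\qquad j\le3.\tag{19}$$

**Simulation.** Call $u$ *$\nu$-estimable* if a randomized algorithm returns $u(x)$ within $\alpha|x|^\nu$ at any $n$-bit point $x\ne0$, with probability at least $3/4$, in time $(\Pi n/\alpha)^C$. The next lemma follows the weak-error method of Talay and Tubaro (1990).

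**Lemma 5.** *In Lemma 2, let $t_*$ be a positive integer with $\nu L^2t_*\le1$. Suppose that $t_*$, $B$, $\Lambda_{t_*}$, $\|c\|_3$, and $\|u\|_{3,\nu}$ are at most $\Pi^C$. Suppose that $\tilde F$ is $1$-estimable, $c$ is $0$-estimable, and $u$ is $\nu$-estimable. Then $\tilde Q_{t_*}u$ and $\int_0^{t_*}\tilde Q_tu\,dt$ are $\nu$-estimable.*

*Proof.* Take a step $h$ of order $\alpha^2\Pi^{-C}$, with $1/h$ an integer. Starting at $x_0=x$, simulate
$$x_{i+1}=x_i+h\tilde f(x_i)+\sqrt h\,\tilde g(x_i)\zeta_i+e_i,$$
where each $\zeta_i$ consists of $k$ independent random signs. The evaluation and rounding error satisfies $|e_i|\le h^2|x_i|$. Also compute $a_i\in[0,1]$ within $h^2$ of $1-hc(x_i)$. For now, assume that all subroutine calls have the requested accuracy.

For small $h$, we have $|x_{i+1}-x_i|\le|x_i|/2$, so bit lengths remain polynomial. Moreover, $\mathbb E[|x_{i+1}|^2\mid\text{past}]\le(1+CL^2h)|x_i|^2$. By Jensen's inequality, $\mathbb E|x_i|^{2\nu}\le C|x|^{2\nu}$ for $ih\le t_*$.

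Let $\|\psi\|_{3,\nu}\le\Pi^C$, and put $z=(\tilde{\mathsf G}-c)\psi$. We claim that both
$$\mathbb E[a_i\psi(x_{i+1})\mid\text{past}]\qquad\text{and}\qquad\tilde Q_h\psi(x_i)$$
are within $\Pi^Ch^{3/2}|x_i|^\nu$ of $\psi(x_i)+hz(x_i)$.

For the first quantity, this is Taylor's theorem. For the second, write $\tilde Q_h\psi-\psi=\int_0^h\tilde Q_tz\,dt$ and note that $\|z\|_{1,\nu}\le\Pi^C$. Then use
$$|z(y)-z(x)|\le C\|z\|_{1,\nu}|x|^{\nu-1}|y-x|,\qquad\mathbb E_x|\tilde X_t-x|\le CL\sqrt t\,|x|\quad(t\le h).$$
The first inequality follows from the mean value theorem when $|y-x|\le|x|/2$, and from the order-zero bound otherwise. The killing factor differs from $1$ by at most $h\|c\|_0$. This proves the claim.

Apply the claim to $\psi=\tilde Q_{(j-i-1)h}u$ and sum over $i<j$. For $jh\le t_*$, the variable $a_0\cdots a_{j-1}u(x_j)$ estimates $\tilde Q_{jh}u(x)$ with bias at most $\Pi^C\sqrt h\,|x|^\nu$. Its second moment is at most $\Pi^C|x|^{2\nu}$.

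Since $|\partial_t\tilde Q_tu|\le\Pi^C|x|^\nu$, a Riemann sum gives the same bounds for the time integral. By Chebyshev's inequality, $\Pi^C/\alpha^2$ samples suffice with probability $0.9$.

Finally, amplify each subroutine call by taking medians. With probability $0.99$, the actual run then agrees with an ideal run in which inaccurate answers are replaced by accurate ones. ∎

**Completing the proof.** The map $x\mapsto DF(0)x$ is $1$-estimable by a difference quotient, because $DF$ is $K$-Lipschitz. Lemma 5, with $t_*=T$ and $\nu=p$, shows that $w$ is $p$-estimable. As $\varphi=m(1-w)$ vanishes outside the unit ball, it is $0$-estimable.

The functions $\tilde F$ and $c$ are averages over $\xi$ of Lipschitz integrands, bounded by $2L|x|$ and $\Pi^C$ respectively. Sampling $\xi$ to finite precision shows that they are $1$-estimable and $0$-estimable. Lemma 5, with $t_*=H$ and $\nu=0$, shows that $v$ is $0$-estimable.

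The formulas for $V^*$ and $N^*$ now give a polynomial-time estimator for $N^*$. By the weighted derivative bounds, its argument $\rho^{1/p}y/|y|$ is needed only to inverse-polynomial relative accuracy. The subroutines are nested to a fixed depth, so all exponents remain constant.

By (19) and Lemma 1, we obtain in time $\Pi^C$ a network that satisfies (17) with probability at least $0.99$. Under (3), this is the stated bound. For arbitrary noise,
$$\log(1/r)\le CL^2T+\log(K/\eta),\qquad M\le5r^{-p}.$$
Hence $H\le CL^4T^3\log(K/\eta)$, and $\Pi^C\le(lkS)^C(K/\eta)^{CL^6T^3}$. ∎

### Proof of Theorem 3

Let $A:\{0,\dots,2^n-1\}\to\{0,1\}$ be a polynomial-time predicate, and put $c_j=\sum_{i<j}A(i)$. With $\beta(u)=15u^2(1-u)^2$, define
$$h(y)=A(j)\,4^{-n}\beta(2^ny-j)\qquad\text{on }[j2^{-n},(j+1)2^{-n}].$$
Extend $h$ by $h(2-y)=-h(y)$, and by zero outside $[0,2]$. Then $h'$ is bounded and Lipschitz uniformly in $n$. With $\zeta=8^{-n}/2$,
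$$\int_0^{j2^{-n}}h=\zeta c_j,\qquad\int_0^2h=0.$$

Fix $C^2$ piecewise polynomials $a$ and $b$ with rational coefficients such that:

- $a=1$ for $y\le3$, $a>0$ for $y<4$, and $a=4-y$ for $y\ge7/2$;
- $0\le b\le1$, $b=0$ for $y\le2$, and $b=1$ for $y\ge3$.

Consider the system
$$\dot y=a(y),\qquad\dot z=h(y)+b(y)z(1-z)$$
on $\mathbb X=[-1,5]\times[-1,2]$, with $\mathbb X_\oslash=\partial\mathbb X$ and $\mathbb X_0=\{0\}\times[\zeta/2,1]$. The target is a small ball around the equilibrium $(4,1)$, where the linearization is $-I$.

A trajectory from $(0,z_0)$ passes through $(2,z_0)$. If $z_0<0$, it then leaves $\mathbb X$. If $z_0\in[\zeta/2,1]$, it stays at distance at least $1/2$ from the boundary, and its distance from $(4,1)$ is at most $C8^ne^{-t}$.

Translate the equilibrium to $0$, scale by $1/6$, and apply the cutoff. The hypotheses of Theorem 2 then hold with $\varepsilon=1/2$, $\eta=1/12$, constant $L$ and $K$, $T=O(n)$, and $S$ polynomial in $n$.

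Let $V$ be any certificate. For integers $0\le i,j\le2^n$, consider the point with original coordinates
$$\bigl(j2^{-n},\ \zeta(i+\tfrac12)\bigr).$$
It lies on the trajectory with $z_0=\zeta(i-c_j+\frac12)$. If $i\ge c_j$, this trajectory starts in $\mathbb X_0$, so $V<1/2$ at the point. If $i<c_j$, then $q=0$ at the point, so $V\ge1$ by Theorem 1.

Rounding errors in a network are amplified by at most an exponential of a polynomial in its size. So $V$ can be evaluated within $1/8$ at these points in time polynomial in $n$ and its size. A polynomial-size certificate therefore gives a polynomial-size circuit for $j\mapsto c_j$, by binary search on $i$.

Given a function in #P, let $A$ be its verifier, with the instance in the high bits and the witness in the low bits. The number of witnesses is then a difference of two values $c_j$. ∎

### Proof of Corollary 1

Theorem 1, applied to one-point initial sets, shows that $q$ is lower semicontinuous off $U$. The probability of leaving the closed set $\mathbb X_\star$ is also lower semicontinuous, by continuity of the flow. If the target is trap-free, the maximum of these two functions is positive on $\mathbb X_\star$. By compactness, it is at least some $a>0$ there.

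Let $E_n$ be the event that $X_t\in\mathbb X_\star$ for all $t\ge n$ but $X_t\not\to0$. The Markov property gives $\mathbb P_x[E_n\mid\mathcal F_t]\le1-a$ for $t\ge n$. By Lévy's zero-one law, $\mathbb P_x[E_n]=0$. Hence $\mathbb P_x[E_{\rm RAS}]=q(x)$, and Theorem 1 applies.

Under (3), for a sufficiently large exponent $n$,
$$\mathsf G|x|^n\ge n\bigl(\tfrac12(n-2)\kappa^2-L\bigr)|x|^n\ge|x|^n.$$
So $\mathbb E_x|X_t|^n\ge e^t|x|^n$. From any $x\ne0$, the process therefore leaves the bounded target with positive probability. ∎
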